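# The Least Information in Independent Observations: A Sharp Worst-Case Bound for Arbitrary Losses

Claude

*Autonomous unpublished manuscript*

***Abstract*— A minimally informative likelihood minimizes the mutual information between a parameter and $n$ observations, subject to a bound $l$ on their average Bayes risk. With no other restriction, it is optimal to repeat a single observation. We ask how much information is forced when the dependence among the observations, given the parameter, is limited. The benchmark is the least entropy $\mathcal H(l)$ of a time-shared quantizer with risk at most $l$.**

**For every prior, every nonnegative loss and every $n\ge2$, we show that the information is at least $\mathcal H(l)-\log(1+e\bar\tau)-1.49$ nats. Here $\bar\tau$ is the average conditional mutual information between two observations. An example shows that this is sharp up to an additive constant. For conditionally independent observations on $N$ letters, $2\le N\le\infty$, the largest saving below $\mathcal H(l)$ over all priors and losses is $(1-1/N)\pi^2/(12n)+O(n^{-6/5}\log n)$, uniformly in $N$.**

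**As a by-product, the logarithmic term in the strong functional representation lemma can be replaced by the information in a second, conditionally independent output, plus 1.49 nats.**

***Index Terms*— Channel simulation, entropy-constrained quantization, likelihood selection, mutual information, rate distortion.**

## I. Introduction

Mutual information measures both what a sample says about a parameter and what it costs to describe a source. Yuan and Clarke [1] joined these two readings. They fixed a prior $w$ and a loss $L$, regarded each observation as an estimate of the parameter $\Theta$, and minimized $I(\Theta;X^n)$ over the likelihoods satisfying

$$\frac1n\sum_{i=1}^n E\,L(X_i,\Theta)\le l. \tag{1.1}$$

They called the minimizer the minimally informative likelihood (MIL). Their Theorem 4.1 shows that the minimum tends to zero with $n$ when $l$ exceeds the risk of the best constant estimate. They also suggest using products of univariate MILs, so that independence is the one further assumption made.

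We ask how small the information can be once that assumption is made. Without it, the minimum under (1.1) is the rate distortion function $R(l)$ for every $n$. Indeed, one output of a test channel can be repeated $n$ times, and conversely a randomly chosen coordinate of $X^n$ defines a test channel. Independence forbids such repetition unless the channel is deterministic. So the obvious way to keep the information bounded is to let every observation equal a quantized value $q(\Theta)$. The question is how much a noisy likelihood can save over this.

More formally, a *seeded quantizer* is a measurable function $Q=q(\Theta,Z)$, where the seed $Z$ is independent of $\Theta$ and $q(\cdot,z)$ has countable range for each $z$. Put

$$\mathcal H(l)=\inf\{H(Q\mid Z): E\,L(Q,\Theta)\le l\}. \tag{1.2}$$

This is the performance of entropy-constrained quantization [2] with time sharing. We call $\mathcal H(l)-I(\Theta;X^n)$ the *saving* of a likelihood whose average risk is $l$.

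For $n=1$ the saving has been studied extensively. Logarithmic bounds go back to Posner and Rodemich [3] for epsilon entropy and to Harsha *et al.* [4] for channel simulation. The strong functional representation lemma of Li and El Gamal [5] bounds the saving by $\log(I+1)+O(1)$, where $I=I(\Theta;X_1)$. Li [6] recently sharpened this to $\log I+1-\gamma+o(1)$ nats as $I\to\infty$, where $\gamma$ is Euler's constant, and proved that this is optimal for channel simulation. Li [6] and Flamich *et al.* [7] also determine the simulation cost within a constant in terms of the functional information. Applied to one coordinate of $X^n$, the logarithmic bounds leave an unbounded gap for every $n$.

For a fixed likelihood, the growth of $I(\Theta;X^n)$ is well understood; see Clarke and Barron [8], Kanaya and Han [9], and Haussler and Opper [10]. Those asymptotics do not settle our question, because the minimizing likelihood may change with $n$. We know of no earlier bound on the saving, for any fixed $n$, that is uniform over priors and losses.

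Informally, we have two main results. First, for $n\ge2$ the largest saving is governed by the dependence among the observations. If two observations share at most $\tau$ nats given $\Theta$, on average, then the largest saving is $\log(1+\tau)+O(1)$. In particular, two independent observations remove the logarithm altogether. Second, for $n$ independent observations the largest saving is asymptotic to $\pi^2/(12n)$, and to $(1-1/N)\pi^2/(12n)$ on an alphabet of $N$ letters. The upper bounds hold for all priors and nonnegative losses. The matching lower bounds come from one explicit family of priors and losses.

Section II states the problem and works out this family. Section III proves the bound for arbitrary dependence, and Section IV proves the sharp bound under independence. Section V discusses the consequences and what remains open.

## II. The Optimization Problem and an Extremal Example

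All variables take values in standard Borel spaces, the loss is measurable and nonnegative, and logarithms are natural. A likelihood is any conditional distribution of $X^n$ given $\Theta$. We call it *independent* if the $X_i$ are conditionally independent given $\Theta$; they need not be identically distributed. For $n\ge2$, we measure its dependence by

$$\bar\tau=\frac1{n(n-1)}\sum_{i\ne j}I(X_i;X_j\mid\Theta).$$

Savings are considered only for likelihoods with finite risk and finite information. We study two suprema of the saving, each taken over all priors and losses.

- $S_n^{\rm dep}(\tau)$ is the supremum over likelihoods with $\bar\tau\le\tau$.
- $S_n^{\rm ind}(N)$ is the supremum over independent likelihoods whose observation space has at most $N$ letters. The value $N=\infty$ means that the space is unrestricted, and then $1/N=0$.

Here is the example. Let $U_1,\dots,U_N$ be independent standard exponential variables, and let $\Theta_j=-\log U_j$. These are standard Gumbel variables, with mean $\gamma$ and variance $\pi^2/6$. Take $\Theta=(\Theta_1,\dots,\Theta_N)$ and

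$$L(x,\theta)=\max_j\theta_j-\theta_x,\qquad x\in\{1,\dots,N\}.$$

We use a property familiar from the logit model of choice [11]. For any probability vector $v$, the variable $\max_j(\Theta_j+\log v_j)$ is standard Gumbel. In particular, $E\max_j\Theta_j=\log N+\gamma$.

If a quantizer $Q=q(\Theta)$ has law $v$, then

$$E\,\Theta_Q-H(Q)=E[\Theta_Q+\log v_Q]\le\gamma.$$

Thus $H(Q)+E\,L(Q,\Theta)\ge\log N$. Conditioning on the seed gives

$$\mathcal H(l)\ge\log N-l. \tag{2.1}$$

Now consider, for $s\ge1$, the univariate likelihood

$$p_s(x\mid\theta)=\frac{e^{\theta_x/s}}{\sum_j e^{\theta_j/s}}.$$

Its output marginal is uniform, so it is the MIL of [1, eq. (2.1)] with $\lambda=1/s$. Its risk is $l=\log N+\gamma-E\,\Theta_X$, and

$$s\,I(\Theta;X)=E\,\Theta_X-s\,E\log\Big(\frac1N\sum_je^{\Theta_j/s}\Big).$$

Combining these with (2.1), we obtain

$$\mathcal H(l)-s\,I(\Theta;X)\ \ge\ \Lambda_N(s):=s\,E\log\Big(\frac1N\sum_je^{\Theta_j/s}\Big)-\gamma. \tag{2.2}$$

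*Proposition 2.1:* Let $n\ge2$.

i) For every $\tau\ge0$, $S_n^{\rm dep}(\tau)\ge\log(1+\tau)-1.7$.

ii) There is an absolute constant $c$ such that, for every finite $N\ge2$,

$$S_n^{\rm ind}(N)\ge\Big(1-\frac1N\Big)\frac{\pi^2}{12n}-\frac c{n^2}.$$

iii) $S_n^{\rm ind}(\infty)\ge n\log\Gamma(1-1/n)-\gamma\ge\pi^2/(12n)$.

iv) For $n=2$ the first inequality in iii) is strict, so $S_2^{\rm ind}(\infty)>\log\pi-\gamma>0.567$.

*Proof:*

i) A trivial problem has saving zero, so we may assume $\tau\ge2$. Take $N=\lfloor e^\tau\rfloor$, draw $X$ from $p_1$, and set $X_1=\dots=X_n=X$. Then $\bar\tau=H(X\mid\Theta)\le\tau$, and the saving is at least $\Lambda_N(1)$.

The order statistics of the $U_j$ satisfy $E\,U_{(j)}=\sum_{i<j}(N-i)^{-1}\le j/(N-j+1)$, where the sum starts at $i=0$. The map $u\mapsto\log\sum_j1/u_j$ is convex, so

$$\Lambda_N(1)+\gamma\ge\log\Big(\frac1N\sum_{j=1}^N\frac{N-j+1}j\Big)\ge\log\big(\log(N+1)-1\big)\ge\log(\tau-1).$$

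Finally, $\tau-1\ge(1+\tau)/3$ and $\log3+\gamma<1.7$.

ii) Draw $X_1,\dots,X_n$ independently from $p_n$. Since $I(\Theta;X^n)\le nI(\Theta;X_1)$, the saving is at least $\Lambda_N(n)$.

Let $\eta_j=\Theta_j-N^{-1}\sum_i\Theta_i$, let $\mu_k=N^{-1}\sum_j\eta_j^k$, and let $y=\mu_2/(2n^2)+\mu_3/(6n^3)$. Then

$$\Lambda_N(n)=n\,E\log\Big(\frac1N\sum_je^{\eta_j/n}\Big). \tag{2.3}$$

The average in (2.3) is at least $1$ by Jensen's inequality, and at least $1+y$ by Taylor's formula. Its logarithm is therefore at least $y-y^2/2$. Now $E\mu_2=(1-1/N)\pi^2/6$, while $E\mu_2^2$ and $E\mu_3^2$ are bounded uniformly in $N$. This gives ii).

iii) As $N\to\infty$, the average in (2.3) converges almost surely to $e^{-\gamma/n}\Gamma(1-1/n)$. Its logarithm is nonnegative, so Fatou's lemma gives the first inequality. The second follows from $\log\Gamma(1-z)=\gamma z+\sum_{k\ge2}\zeta(k)z^k/k$.

iv) Let $r_j=(\pi U_j)^{-1/2}$, which has mean $1$, and let $\bar r$ be the average of the $r_j$. Since $I(\Theta;X_1,X_2)=2I(\Theta;X_1)-I(X_1;X_2)$, the saving in ii) is at least

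$$\log\pi-\gamma+2E\log\bar r+I(X_1;X_2). \tag{2.4}$$

Put $z=N^{-1}\sum_j\min(r_j,N)\le\bar r$. From $P(r_1>x)\le1/(\pi x^2)$ we get $Ez=1-O(1/N)$ and $\operatorname{Var}z=O(N^{-1}\log N)$. We also have $E\min(r_1,1)\ge1-1/\pi$, so $P(z<1/2)$ is exponentially small in $N$ by Hoeffding's inequality. Moreover, $Ez^{-2}\le1+\pi$ by Jensen's inequality. The bound

$$\log z\ge z-1-(z-1)^2-z^{-1}\mathbf 1\{z<1/2\}$$

and the Cauchy–Schwarz inequality now give $E\log\bar r\ge-O(N^{-1}\log N)$.

On the other hand, $\sum_{j\ge2}r_j\le2N$ with probability at least $1/2$. Hence, for some $c'>0$ and all large $N$,

$$\alpha:=P(X_1=X_2)=N\,E\frac{r_1^2}{(\sum_jr_j)^2}\ge\frac{E[r_1^2;\,r_1\le N]}{18N}\ge\frac{c'\log N}N.$$

Under the product of the marginals this event has probability $1/N$. By data processing, $I(X_1;X_2)\ge\alpha\log(N\alpha)-\alpha$, which is of order at least $N^{-1}\log N\log\log N$. So (2.4) exceeds $\log\pi-\gamma$ for large $N$. □

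## III. A Lower Bound on the Information Under Arbitrary Dependence

To bound the saving from above, we turn a likelihood into a quantizer. We use the Poisson functional representation of Li and El Gamal [5]. The facts we need about Poisson processes can be found in [12].

Let $X$ be one observation, with $I(\Theta;X)<\infty$ and marginal law $m$. Let $p_\theta$ be its conditional density with respect to $m$. Let $Z=\{(\xi_j,T_j)\}$ be a Poisson process with intensity $m(dx)\,dt$, $t>0$, independent of $\Theta$. For a probability density $f$, put $T_j^f=T_j/f(\xi_j)$, and let $K(f)$ be the index minimizing $T_j^f$. The mapping theorem gives the following property.

**(P)** The finite values $T_j^f$, listed in increasing order, form a unit-rate Poisson process. Their marks $\xi_j$ are i.i.d. with density $f$ and are independent of these values.

Thus $Q=\xi_{K(p_\Theta)}$ is a seeded quantizer, and $(\Theta,Q)$ has the law of $(\Theta,X)$. Write $C(X)=H(Q\mid Z)$. For a likelihood satisfying (1.1), we may add a uniformly random coordinate index to the seed. This shows that

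$$\mathcal H(l)\le\bar C:=\frac1n\sum_{i=1}^nC(X_i). \tag{3.1}$$

Set $\kappa=\log(2\pi)+\frac12\log(\pi/2)-\gamma<1.49$.

*Theorem 3.1:*

i) If $I(\Theta;X_1,X_2)<\infty$ and $\tau=I(X_1;X_2\mid\Theta)$, then

$$\tfrac12\big[C(X_1)+C(X_2)\big]\le I(\Theta;X_1,X_2)+\log(1+e\tau)+\kappa.$$

ii) For every prior, every loss, every $n\ge2$ and every likelihood satisfying (1.1) with $\bar\tau<\infty$,

$$I(\Theta;X^n)\ge\mathcal H(l)-\log(1+e\bar\tau)-\kappa.$$

iii) For every $n\ge2$ and $\tau\ge0$,

$$\log(1+\tau)-1.7\le S_n^{\rm dep}(\tau)\le\log(1+\tau)+2.5.$$

*Remark:* Let $X'$ be a conditionally independent copy of $X$. Then i) gives a functional representation with

$$H(X\mid Z)\le I(\Theta;X)+I(\Theta;X'\mid X)+1.49. \tag{3.2}$$

Neither (3.2) nor the logarithmic bound of [6] implies the other. For example, in the scalar normal model the middle term is at most $\frac12\log2$, however large $I(\Theta;X)$ is. Inequality (3.4) below comes from the proofs of [6, Theorem 8] and [7, Theorem 5]. Bounding information from below by the overlap of two likelihoods is an idea of Haussler and Opper [10], which we use in an entropy form.

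*Proof:* In Steps 1 and 2, let $(\Theta,\Theta',X)$ be any triple whose law is unchanged when $\Theta$ and $\Theta'$ are exchanged, with $I(\Theta';\Theta,X)<\infty$. Put

$$\Delta=\log\frac{p_\Theta(X)}{p_{\Theta'}(X)}.$$

This variable is symmetric. It is integrable because $I(\Theta;X)<\infty$.

*Step 1:* We show that

$$E\log\cosh(\Delta/2)\le I(\Theta';X\mid\Theta). \tag{3.3}$$

Let $\rho$ be the conditional density of $X$ given $(\Theta,\Theta')$. The right side of (3.3) equals $E\log[\rho(X)/p_\Theta(X)]$. By exchangeability it also equals $E\log[\rho(X)/p_{\Theta'}(X)]$. The average of these two expressions is

$$E\log\frac{\rho(X)}{\frac12[p_\Theta(X)+p_{\Theta'}(X)]}+E\log\cosh(\Delta/2).$$

The first term is an expected relative entropy, so (3.3) follows.

*Step 2:* We show that, for $0<\beta\le1$,

$$C(X)\le I(\Theta';\Theta,X)+\beta\,I(\Theta';X\mid\Theta)+\log(1/\beta)+\kappa. \tag{$*$}$$

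Let $K=K(p_\Theta)$. By (P), $(\xi_K,T_K)$ has the law of $(X,T)$, where $T=p_\Theta(X)U$ and $U$ is standard exponential and independent of $(\Theta,\Theta',X)$.

Let $a(x,t)$ be any probability density with respect to $m(dx)\,dt$. The sum $\Sigma=\sum_ja(\xi_j,T_j)$ has mean one. Coding $K$ with the probabilities $a(\xi_j,T_j)/\Sigma$ and using $\log\Sigma\le\Sigma-1$ gives

$$C(X)\le H(K\mid Z)\le E[-\log a(X,T)]. \tag{3.4}$$

We choose $a=\int a_{\theta'}\,w(d\theta')$, where

$$a_{\theta'}(x,t)=\frac{p_{\theta'}(x)}t\cdot\frac\beta{2\pi}\operatorname{sech}\Big(\frac\beta2\log\frac{2t}{p_{\theta'}(x)}\Big),$$

and $a_{\theta'}(x,t)=0$ if $p_{\theta'}(x)=0$. Integrating over $t$ gives $p_{\theta'}(x)$, so each $a_{\theta'}$ is a probability density.

The ratio $a_{\Theta'}(X,T)/a(X,T)$ has mean at most one under the product of the laws of $\Theta'$ and $(X,T)$. By the Donsker–Varadhan inequality and data processing,

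$$E\log\frac{a_{\Theta'}(X,T)}{a(X,T)}\le I(\Theta';X,T)\le I(\Theta';\Theta,X). \tag{3.5}$$

Next, write $G=\log(2U)$. We have $E\Delta=0$ and $E\log U=-\gamma$. Also $\log\cosh(\beta y)\le\beta\log\cosh y$ by convexity. Therefore

$$E[-\log a_{\Theta'}(X,T)]\le\log\frac{2\pi}\beta-\gamma+\beta\,E\log\cosh\frac{\Delta+G}2. \tag{3.6}$$

The variable $\Delta$ is symmetric and independent of $G$, and

$$\cosh(v+y)\cosh(v-y)=\cosh^2y+\sinh^2v\le\cosh^2y\,\cosh^2v.$$

So the last expectation in (3.6) is at most $E\log\cosh(\Delta/2)+\log E\cosh(G/2)$. A direct calculation gives $E\cosh(G/2)=\sqrt{\pi/2}$. Now (3.3)–(3.6) give $(*)$.

*Step 3:* We prove i), assuming as we may that $\tau<\infty$. Draw $\Theta'$ from the posterior given $(X_1,X_2)$, conditionally independently of $\Theta$. Put

$$I_{12}=I(\Theta;X_1,X_2),\qquad A=I(\Theta';X_1,X_2\mid\Theta),\qquad A_i=I(\Theta';X_i\mid\Theta).$$

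By exchangeability and the Markov property,

$$I_{12}=I(\Theta';\Theta,X_1,X_2)=I(\Theta';\Theta)+A.$$

Hence all these quantities are finite, and $I(\Theta';\Theta,X_i)=I_{12}-s_i$ with $s_i=A-A_i\ge0$. The chain rule also gives

$$s_1=I(\Theta';X_2\mid\Theta,X_1)=I(\Theta',X_1;X_2\mid\Theta)-\tau\ge A_2-\tau.$$

Likewise $s_2\ge A_1-\tau$. Apply $(*)$ to $X_1$ and to $X_2$, and average. This gives

$$\tfrac12\big[C(X_1)+C(X_2)\big]\le I_{12}-(1-\beta)\frac{s_1+s_2}2+\beta\tau+\log\frac1\beta+\kappa.$$

Discard the term containing $s_1+s_2$ and take $\beta=\min(1,1/\tau)$. Then $\beta\tau+\log(1/\beta)$ equals $\tau$ when $\tau\le1$, and $1+\log\tau$ otherwise. In both cases it is at most $\log(1+e\tau)$.

*Step 4:* For ii), we may assume $I(\Theta;X^n)<\infty$. Average i) over all pairs of coordinates. Then use $I(\Theta;X_i,X_j)\le I(\Theta;X^n)$, the concavity of the logarithm, and (3.1). Part iii) follows from ii) and Proposition 2.1 i). □

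## IV. The Sharp Bound for Independent Likelihoods

Under independence, the constant in Theorem 3.1 can be replaced by a quantity that vanishes with $n$. We now find its exact first-order size.

*Theorem 4.1:*

i) For every $n\ge2$,

$$\frac{\pi^2}{12n}\le S_n^{\rm ind}(\infty)\le\frac5n.$$

ii) There is an absolute constant $c$ such that, for every $n\ge2$ and $2\le N\le\infty$,

$$\Big|S_n^{\rm ind}(N)-\Big(1-\frac1N\Big)\frac{\pi^2}{12n}\Big|\le c\,\frac{\log n}{n^{6/5}}.$$

*Remark:* The idea is to code the quantizer using the predictive density from the first $k$ observations, and to charge the cost to the information in the other $n-k$. Telescoping information increments in this way is familiar from the pinning argument of Montanari [13]. The increments may decrease after step $k$, and Steps 2 and 3 prevent this from spoiling the constant. Formula (4.5) extends the matching probability in Li and Anantharam [14] and Moulton and Jiang [15], which is the case $u=0$.

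*Proof:* The lower bounds are in Proposition 2.1. For the upper bounds, we keep the notation of Section III and write $\|f-g\|=\frac12\int|f-g|\,dm$. For densities $f$ and $g$, define the *margins*

$$M_j(g)=\log\frac{T_j^g}{T^g_{K(g)}}\in[0,\infty],\qquad M(f,g)=M_{K(f)}(g).$$

At $j=K(f)$ we have $T_j^g=T_j^f\,f(\xi_j)/g(\xi_j)$. By (P), $T^f_{K(f)}$ and $T^g_{K(g)}$ have the same law. Hence, whenever the relative entropy is finite,

$$E\,M(f,g)=D(f\|g). \tag{4.1}$$

*Step 1: A code with side information.* Let $(\Theta,B)$ be independent of $Z$. Put $g_B=E[p_\Theta\mid B]$, and suppose $E\,D(p_\Theta\|g_B)<\infty$. For a measurable function $\phi\ge0$, let

$$b(\phi)=\int_0^\infty e^u\log\big(1+e^{-\phi(u)}\big)\,du.$$

We claim that, if $X$ has at most $N$ letters and $b(\phi)<\infty$, then

$$C(X)\le I(\Theta;B)+E\,\phi\big(M(p_\Theta,g_B)\big)+\Big(1-\frac1N\Big)b(\phi). \tag{4.2}$$

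Since $Q$ is a function of $(\Theta,Z)$, we have $H(Q\mid Z)\le I(\Theta;B)+H(Q\mid Z,B)$.

Given $(Z,B)$, put $J=K(g_B)$ and $M_j=M_j(g_B)$, and ignore the points with $M_j=\infty$. Give the letter $\xi_J$ weight one. Give every other letter $x$ the weight $\sum_{j:\xi_j=x}e^{-\phi(M_j)}$. The letter $Q$ then has weight at least $e^{-\phi(M(p_\Theta,g_B))}$. The total weight $W$ satisfies

$$\log W\le\sum_{j:\,\xi_j\ne\xi_J}\log\big(1+e^{-\phi(M_j)}\big).$$

By (P), the marks are independent of the margins, and two marks differ with probability at most $1-1/N$. Given the first arrival time $t_1=T_J^{g_B}$, the remaining margins form a Poisson process of intensity $t_1e^u\,du$ on $(0,\infty)$. Since $Et_1=1$, we get $E\log W\le(1-1/N)b(\phi)$. Coding $Q$ with the normalized weights proves (4.2).

We will use two choices of $\phi$. For $\phi(u)=tu$ with $t>1$, write $b_t=b(\phi)$. From $\log(1+x)\le x$ and $\int_0^\infty\log(1+e^{-v})\,dv=\pi^2/12$, we obtain

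$$b_t\le\frac1{t-1},\qquad b_t\le\frac{\pi^2}{12t}+\frac1{t(t-1)}. \tag{4.3}$$

For $\phi(u)=t\min(u,d)+2u$ with $d>0$, we have $e^{-\phi(u)}\le e^{-tu}+e^{-td}e^{-2u}$. Hence $b(\phi)\le b_t+e^{-td}$.

*Step 2: Truncated margins are stable.* We claim that, if $0<d\le\log2$ and $D(f\|g')<\infty$, then

$$E\min\{M(f,g),d\}\le D(f\|g')+3d\,\|g-g'\|. \tag{4.4}$$

Fix $u\in[0,d]$. For $f(x)>0$, $a>0$ and a density $h$, let

$$V_x(a,h)=\left[\int\max\Big\{\frac{f(y)}{f(x)},\,\frac{e^{-u}h(y)}a\Big\}\,m(dy)\right]^{-1}.$$

Set $V_x(a,h)=0$ if $a=0$ or $f(x)=0$.

A point $(x,t)$ is selected by $f$ and has $g$-margin at most $u$ exactly when no other point $(y,t')$ satisfies

$$t'<t\max\{f(y)/f(x),\ e^{-u}g(y)/g(x)\}.$$

This region has intensity measure $t/V_x(g(x),g)$. By the Mecke formula [12, Theorem 4.1],

$$P\big(M(f,g)\le u\big)=\int V_x(g(x),g)\,m(dx). \tag{4.5}$$

From the definition, $V_x(a,h)$ is nondecreasing in $a$, the ratio $V_x(a,h)/a$ is nonincreasing in $a$, and $V_x(a,h)\le e^ua$. These three facts give

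$$V_x(a,h)\ge V_x(a',h)-e^u(a'-a)_+.$$

Next, put $\epsilon=\|g-g'\|$. For $a>0$ and $f(x)>0$,

$$\frac1{V_x(a,g)}\le\frac1{V_x(a,g')}+\frac{e^{-u}\epsilon}a\le\frac{1+\epsilon}{V_x(a,g')}.$$

Consequently,

$$V_x(g(x),g)\ge(1-\epsilon)V_x(g'(x),g')-e^u\big(g'(x)-g(x)\big)_+.$$

Integrating over $x$ gives $P(M(f,g)>u)\le P(M(f,g')>u)+3\epsilon$. Integrating over $u\in[0,d]$ and using (4.1) proves (4.4).

*Step 3: Predictive densities move little.* Let $B$ be a function of $B'$. We claim that

$$E\|g_B-g_{B'}\|\le\sqrt{2\,E\,D(p_\Theta\|g_B)\;I(\Theta;B'\mid B)}. \tag{4.6}$$

Let $\mu$ and $\nu$ be the posteriors given $B$ and $B'$. Then $g_{B'}-g_B=\int(p_\theta-g_B)\,(\nu-\mu)(d\theta)$. By the Cauchy–Schwarz inequality,

$$\big(E\|g_B-g_{B'}\|\big)^2\le E\!\int\|p_\theta-g_B\|^2\,d(\mu+\nu)\ \cdot\ E\!\int\frac{(d\nu-d\mu)^2}{d\nu+d\mu}.$$

The first factor equals $2E\|p_\Theta-g_B\|^2$, which is at most $E\,D(p_\Theta\|g_B)$ by Pinsker's inequality. The second is at most

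$$2E\!\int\big(\sqrt{d\nu}-\sqrt{d\mu}\big)^2\le2E\,D(\nu\|\mu)=2I(\Theta;B'\mid B).$$

This proves (4.6).

*Step 4: Proof of i).* Fix an independent likelihood with finite information. Let $\sigma$ be a uniformly random permutation, independent of $(\Theta,X^n)$, and let $Y_i=X_{\sigma(i)}$. Define

$$I_k=I(\Theta;Y^k\mid\sigma),\qquad\delta_k=I_{k+1}-I_k,\qquad e_k=\bar C-I_k.$$

By (3.1), the saving is at most $e_n$. Symmetry and conditional independence give, for $k\le n-1$,

$$\delta_k=I(\Theta;Y_n\mid Y^k,\sigma)=I(\Theta;Y_n\mid\sigma)-I(Y^k;Y_n\mid\sigma).$$

Thus $\delta_k$ is nonincreasing. Averaging Theorem 3.1 i) over pairs gives $e_2\le\kappa$.

For each value of $\sigma$, apply Step 1 with $X=Y_n$ and $B=Y^k$, taking $Z$ independent of $(\Theta,X^n)$. The density $g_k:=g_B$ is the predictive density of $Y_n$ given $Y^k$. After averaging over $\sigma$, we therefore have $E\,D(p_\Theta\|g_k)=\delta_k$.

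With $\phi(u)=tu$, formulas (4.1)–(4.3) give $e_k\le t\delta_k+1/(t-1)$. Hence

$$e_{k+1}=e_k-\delta_k\le\Big(1-\frac1t\Big)e_k+\frac1{t(t-1)}. \tag{4.7}$$

Taking $t=2$ gives $e_3<5/4$. Since $e_k$ is nonincreasing, $e_k\le5/k$ for $2\le k\le\min(4,n)$. If $4\le k<n$ and $e_k\le5/k$, take $t=1+k/2$ in (4.7). Then

$$e_{k+1}\le\frac{5k+4}{k(k+2)}\le\frac5{k+1}.$$

So $e_k\le5/k$ for all $2\le k\le n$, which proves i).

*Step 5: Proof of ii).* By i), we may assume that $n$ exceeds an absolute constant. We may also assume $e_n>0$. Then

$$I_n-I_j=e_j-e_n\le5/j,\qquad2\le j\le n. \tag{4.8}$$

Choose

$$k=\lceil n^{4/5}\rceil,\qquad t=n-k,\qquad d=\frac{2\log n}t\le\log2.$$

With $j=\lceil k/2\rceil$, monotonicity of the increments and (4.8) give $(k+1-j)\delta_k\le5/j$. So $\delta_k\le20/k^2$. Also $I_{n-1}-I_k\le5/k$. Apply (4.6) with $B=Y^k$ and $B'=Y^{n-1}$, and average over $\sigma$ using the Cauchy–Schwarz inequality. This yields

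$$E\|g_k-g_{n-1}\|\le15\,k^{-3/2}.$$

Now use (4.2) with $B=Y^k$ and $\phi(u)=t\min(u,d)+2u$. Bound the truncated term by (4.4), conditionally on $(\sigma,\Theta,Y^{n-1})$, with $f=p_\Theta$, $g=g_k$ and $g'=g_{n-1}$. Bound the linear term by (4.1). We obtain

$$e_k\le t\,\delta_{n-1}+45\,td\,k^{-3/2}+2\delta_k+\Big(1-\frac1N\Big)\big(b_t+e^{-td}\big).$$

The increments are nonincreasing, so $t\,\delta_{n-1}\le I_n-I_k=e_k-e_n$. Therefore, by (4.3),

$$e_n\le\Big(1-\frac1N\Big)\frac{\pi^2}{12t}+\frac1{t(t-1)}+\frac1{n^2}+\frac{90\log n}{k^{3/2}}+\frac{40}{k^2}.$$

Finally, $1/t=1/n+O(n^{-6/5})$ and $k^{-3/2}\le n^{-6/5}$. This proves ii). □

The seed is needed only because the optimal entropy of a quantizer need not be convex in $l$. It disappears if the risk constraint is replaced by a multiplier.

*Corollary 4.1:* Fix a prior, a loss and $\lambda>0$. Let $J$ be the infimum of $H(q(\Theta))+\lambda\,E\,L(q(\Theta),\Theta)$ over quantizers without a seed. Let $J_n$ be the infimum of

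$$I(\Theta;X^n)+\frac\lambda n\sum_iE\,L(X_i,\Theta)$$

over independent likelihoods. Then, for $n\ge2$,

$$J-S_n^{\rm ind}(\infty)\le J_n\le J.$$

*Proof:* Repeating a quantizer gives an independent likelihood, so $J_n\le J$. Conditioning on the seed gives $\mathcal H(l)+\lambda l\ge J$ for every $l$, which yields the other inequality. □

The example of Section II, with $\lambda=1$, shows that $\pi^2/12$ is the best asymptotic constant in this corollary as well.

## V. Discussion

Our results show how far the vanishing-information theorem of [1] can be carried over to independent data. Under independence, the information cannot fall more than $5/n$ nats below the entropy $\mathcal H(l)$ of an optimal time-shared quantizer. This holds for every prior and loss, and in the worst case the true allowance is asymptotic to $\pi^2/(12n)$. The likelihoods that attain this constant are products of univariate MILs, the construction suggested in [1].

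Independence can be an expensive assumption. In the example of Section II, $\mathcal H(l)$ exceeds $R(l)$ by at least $\log\log N-O(1)$ at the risk of $p_1$. By Theorem 3.1, two independent observations already pay all but 1.49 nats of this difference. To recover $s$ of those nats, a likelihood needs average pairwise dependence of order at least $e^s$ when $s$ is large.

The same results apply to repeated releases of a private value, with leakage measured by mutual information. In the sense of Corollary 4.1, a mechanism that uses fresh independent noise in each of $n\ge2$ releases can improve on the best repeated quantized answer by at most $5/n$ nats.

We have not determined the largest saving exactly for finite $n$. For two observations we know that $0.567<S_2^{\rm ind}(\infty)<1.49$. Proposition 2.1 iv) shows that the natural candidate $n\log\Gamma(1-1/n)-\gamma$ is wrong at $n=2$, and we do not know whether it is right for $n\ge3$. We also do not know the best error term in Theorem 4.1, or the order of $S_n^{\rm dep}(\tau)$ when $\tau$ is small and $n$ is large. Finally, sharpness here is over all priors and losses. For a particular problem the saving may be much smaller.
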